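# Minimax regret for shrinkage estimation of multiple covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $G$ normal populations of dimension $p\ge2$, whose sample covariance matrices each have $n$ degrees of freedom. Hu et al. (2021) shrink these matrices towards the pooled one and, under moment conditions, estimate the optimal shrinkage parameter consistently. For every fixed $n$ and $p$, we find the order in $G$ of the minimax regret relative to their oracle, with no condition on the covariance matrices. Under the Stein loss, the regret is infinite for $n<p$, and has order $G^{-1/3}$, $G^{-1}\log G$ and $G^{-1}$ for $n=p$, $n=p+1$ and $n\ge p+2$. We obtain the corresponding classification under the quadratic loss. For $n\ge p$ and large $G$, we construct an estimator that attains these rates and dominates the sample covariance matrices, and we show that no common data-driven shrinkage parameter has uniformly vanishing regret.

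**Keywords** Covariance matrices · Joint estimation · Minimax regret · Oracle inequality · Quadratic loss function · Stein loss function

## 1 Introduction

Discriminant analysis and the comparison of gene networks both require a covariance matrix for each of several groups. When the groups are small, the individual sample covariance matrices are noisy, while the pooled matrix is biased unless the groups agree. A convex combination of the two is a long-standing compromise (Friedman 1989).

Several approaches to borrowing strength have been studied. Loh (1991) treated two covariance matrices under the Stein loss, and Tong et al. (2012) shrank variances towards their mean. Raninen and Ollila (2021) and Raninen et al. (2022) estimated the pooling weights that minimize the Frobenius risk. In compound decision theory, Xie et al. (2016) proved the asymptotic optimality of tuning by unbiased risk estimates under squared error and moment conditions. Kwon and Zhao (2023) gave a nonparametric empirical Bayes estimator of variances, and Polyanskiy and Wu (2021) obtained sharp regret bounds for normal and Poisson means.

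The closest work is Hu et al. (2021). Let $S_g\sim W_p(\Sigma_g,n)$, $g=1,\dots,G$, be independent, let $A_g=S_g/n$, and let $\bar A$ be the average of the $A_g$. They study

$$\widehat\Sigma_g(\alpha)=\alpha A_g+(1-\alpha)\bar A,\qquad 0\le\alpha\le1. \tag{1}$$

Their Theorems 5 and 10 show that an estimate of the risk-minimizing $\alpha$ is consistent as $G\to\infty$. They assume that $n>p+3$ and that the $\Sigma_g$ are i.i.d. with moment conditions. Under the Stein loss, these include $E\|S_1^{-1}\|^7<\infty$, which forces $n\ge p+14$. The theorems give no rate and no risk bound for the resulting estimator.

In this paper, $n$ and $p\ge2$ are fixed and the $\Sigma_g$ are arbitrary. We determine how closely the risk of the best rule in (1) can be matched. It can be matched uniformly as $G\to\infty$ exactly when $n\ge p$, and we find the optimal rate in every case. This requires leaving the class (1), since no data-driven choice of $\alpha$ succeeds.

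Three ideas in our arguments have precedents. Separate treatment of outlying groups goes back to Efron and Morris (1972). Ordering the groups and crediting each with its predecessors resembles the "be the leader" argument of Kalai and Vempala (2005). The lower bound follows the logic of constrained risk inequalities (Brown and Low 1996).

Sect. 2 presents the estimator and the theorems, Sect. 3 discusses their scope, and Sect. 4 contains the proofs.

## 2 Joint estimation of the covariance matrices

Write $\operatorname{av}x_g=G^{-1}\sum_gx_g$, $\Omega_g=\Sigma_g^{-1}$ and $\bar\Sigma=\operatorname{av}\Sigma_g$. Matrix inequalities are in the Loewner order, and $\|\cdot\|$ is the Frobenius norm. The Stein and quadratic loss functions are

$$L_1(X,\Sigma)=\operatorname{tr}(X\Sigma^{-1})-\log\det(X\Sigma^{-1})-p,\qquad L_2(X,\Sigma)=\operatorname{tr}\{(X\Sigma^{-1}-I)^2\}.$$

We fix $m\in\{1,2\}$ and put $L=L_m$. An estimator $\delta=(\delta_g)$ is a positive semidefinite function of $S_1,\dots,S_G$. Its loss is $\bar L(\delta)=\operatorname{av}L(\delta_g,\Sigma_g)$ and its risk is $R(\delta)=E\bar L(\delta)$. The oracle risk and the minimax regret are

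$$R^*=\min_{0\le\alpha\le1}R(\widehat\Sigma(\alpha)),\qquad \mathcal R_G=\inf_\delta\sup_{\Sigma_1,\dots,\Sigma_G>0}\{R(\delta)-R^*\}.$$

Let $R^{\rm sam}$ be the constant risk of $(A_g)$. For $\theta=(a,B)$, let $\bar L(\theta)$ and $R(\theta)$ refer to the rule $aA_g+B$, and let $R^{\rm aff}=\inf\{R(\theta):0\le a\le1,\ B>0\}$. We measure heterogeneity by

$$h=\operatorname{av}\operatorname{tr}\{(\bar\Sigma\Omega_g)^m\}-p\ge0,$$

which vanishes only when all the $\Sigma_g$ are equal. For $n\ge p$, put $k=n-p+1$, $b=\min(k/2,m)$ and

$$\rho_G=\begin{cases}G^{-k/(4m-k)},&k<2m,\\ G^{-1}\log G,&k=2m,\\ G^{-1},&k>2m.\end{cases}$$

### 2.1 The estimator

Assume $n\ge p$. Let $W\sim W_p(I,n)/n$ and $\nu=(n-p-1)/2$, and let $\partial$ be the symmetric matrix derivative with $\partial\operatorname{tr}(\Omega A)=\Omega$. For $\mathcal P(\Omega,A)=\sum_qq(\Omega)f_q(A)$, a sum over monomials $q$ of degree at most two, define

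$$\mathcal U[\mathcal P](A)=\det(A)^{-\nu}\sum_qq(2\partial/n)\{\det(A)^\nu f_q(A)\}.$$

This is the unbiased estimate given by the Stein–Haff identity (Haff 1979); see Lemma 2. The construction uses constants $K\ge1$ and $\gamma,\epsilon\in(0,1)$, a power of two $M\ge8p$, and $T=M^{12}$.

*Step 1 (global estimator).* For $0\le a\le1$ and $B>0$, let

$$\delta^\epsilon_\theta(A)=(a+\epsilon)A+(B^{-1}+\epsilon A^{-1})^{-1}.$$

Estimate its risk by averaging over the groups

$$\mathcal U[\operatorname{tr}(\Omega\delta^\epsilon_\theta)]-\log\det(\delta^\epsilon_\theta A^{-1})-E\log\det W-p\quad(m=1),\qquad \mathcal U[L_2(\delta^\epsilon_\theta,\Omega^{-1})]\quad(m=2).$$

Let $\delta^{\rm gl}$ be a rule that minimizes this estimate to within $1/G$. For $m=1$, we also use the triangular estimator of James and Stein (1961), whose risk is a constant $R^{\rm JS}<R^{\rm sam}$ when $p\ge2$. If the minimized estimate exceeds $R^{\rm JS}$, we take that estimator in every group instead.

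*Step 2 (robust centre).* Put $\kappa(A)=\det(A)e^{-\operatorname{tr}A}/E\{\det(W)e^{-\operatorname{tr}W}\}$. Let $\widehat D$ minimize $V(D)=1-\operatorname{av}\kappa(D^{-1}A_g)$ over $D>0$, and put $\hat v=V(\widehat D)$.

*Step 3 (affine fit).* For $s\ge1$ and a polynomial $q(\Omega)$ of degree at most $m$, put

$$\phi_{s,D}(A)=\{1+\operatorname{tr}(DA^{-1})/s\}^{-m},\qquad \hat\mu_s[q]=\frac{\operatorname{av}\mathcal U[q\phi_{s,D}](A_g)}{\operatorname{av}\phi_{s,D}(A_g)}\bigg|_{D=\widehat D}.$$

Let $\hat\theta=(\hat a,\widehat B)$ minimize, over $\Theta=\{0\le a\le1,\ \widehat D/4\le B\le4\widehat D\}$,

$$Q(\theta)=\begin{cases}ap+\hat\mu_T[\operatorname{tr}(\Omega B)]-\operatorname{av}\log\det(aA_g+B),&m=1,\\ a^2p(p+1)/n+\hat\mu_T[\operatorname{tr}\{(\Omega B-(1-a)I)^2\}],&m=2.\end{cases}$$

*Step 4 (local estimator).* Put $x_s=(s^{2m-b}/G)^{1/2}$, $\sigma_s=x_s+x_s^2$ and $\hat q(\Omega)=\{\operatorname{tr}(\widehat D\Omega)\}^m$. Let $t_s=0$ for $s<M$, and

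$$t_s=K\{|\hat\mu_s[\hat q]-\hat\mu_1[\hat q]|+|\hat v|+\sigma_s\}\qquad\text{for } s\ge M.$$

Let $s_g$ be the largest integer power of two not exceeding $\operatorname{tr}(\widehat DA_g^{-1})$, and define

$$\lambda_g=(1+t_{s_g})^{-4},\qquad \delta^{\rm lo}_g=\lambda_g(\hat aA_g+\widehat B)+(1-\lambda_g)^2A_g.$$

*Step 5 (combination).* With $\zeta(x)=\min\{1,(2-x/\gamma)_+\}$, the final estimator is

$$\widetilde\Sigma_g=\zeta(\hat v)\delta_g^{\rm lo}+\{1-\zeta(\hat v)\}\delta^{\rm gl}_g.$$

Step 4 is the key step. A few groups with very small eigenvalues can move the optimal $\alpha$ while being almost undetectable. The correction offsets this by a gain on those groups. At level $s$ it uses only statistics truncated at $s$, so rare extreme observations do not add much noise to the other groups.

### 2.2 Optimality under the Stein and quadratic loss functions

**Theorem 1** *Fix $n\ge p\ge2$ and $m\in\{1,2\}$. There are tuning constants and positive numbers $c,C,G_0$, depending only on $n,p,m$, such that for all $G\ge G_0$ and all positive definite $\Sigma_1,\dots,\Sigma_G$,*

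(a) $R(\widetilde\Sigma)\le R^*-c\min(h,1)^2+C\rho_G$*, and*

(b) $R(\widetilde\Sigma)<R^{\rm sam}$.

*Given $\eta>0$, the constants can be chosen, depending also on $\eta$, so that in addition $R(\widetilde\Sigma)\le R^{\rm aff}+\eta$.*

Thus $\widetilde\Sigma$ strictly beats the oracle once $\min(h,1)$ exceeds a constant multiple of $\rho_G^{1/2}$. For random $\Sigma_g$, the theorem applies conditionally, so neither independence nor moment conditions are needed.

**Theorem 2** *Fix $p\ge2$ and $n\ge1$. There are $c,C>0$ such that the following hold for all large $G$.*

(a) *If $n\ge p$, then $c\rho_G\le\mathcal R_G\le C\rho_G$.*

(b) *If $n<p$, then $\mathcal R_G=\infty$ under the Stein loss, and $c\le\mathcal R_G\le C$ under the quadratic loss.*

The orders of $\mathcal R_G$ are therefore as follows.

| $n-p$ | $<0$ | $0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|---|
| Stein | $\infty$ | $G^{-1/3}$ | $G^{-1}\log G$ | $G^{-1}$ | $G^{-1}$ | $G^{-1}$ |
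| Quadratic | $1$ | $G^{-1/7}$ | $G^{-1/3}$ | $G^{-3/5}$ | $G^{-1}\log G$ | $G^{-1}$ |

**Theorem 3** *Fix $n\ge p\ge2$ and either loss function. There is $c>0$ such that, for all large $G$, every statistic $\hat\alpha\in[0,1]$ satisfies*

$$\sup_{\Sigma_1,\dots,\Sigma_G}\{R(\widehat\Sigma(\hat\alpha))-R^*\}\ge c.$$

In particular, the estimators of Hu et al. (2021) do not have uniformly vanishing regret. The proofs of Theorems 1 to 3 are in Sects. 4.2 to 4.4.

## 3 Conclusion

For fixed $n$ and $p\ge2$, we have found the exact order of the price of not knowing the optimal pooling weight. For $n\ge p$, the regret vanishes uniformly, but only if the estimator is allowed to leave the class (1).

The results concern normal data, equal sample sizes and estimators based on $S_1,\dots,S_G$. The tuning constants are shown to exist but are not given numerically, and we make no claim for small $G$. Dependence on $n$ and $p$, unequal sample sizes and practical calibration remain open.

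## 4 Proofs

Constants $c,C>0$ depend only on $n$ and $p$, and subscripts show further dependence. How large $G$ must be may depend on the tuning constants. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Sums over $s$ run over powers of two, and $q$ denotes a polynomial of degree at most $m$ with coefficients bounded by $C$. We assume $n\ge p$ except in Sect. 4.3.

Put

$$W_g=\Omega_g^{1/2}A_g\Omega_g^{1/2},\quad\omega_g=\operatorname{tr}\Omega_g,\quad z_g=\operatorname{tr}A_g^{-1},\quad u_g=\min(1,\|\Omega_g-I\|).$$

We often drop the index $g$. A group is *typical* if $u_g\le1/2$. We have

$$\frac{\omega}{\operatorname{tr}W}\le z\le\omega\operatorname{tr}W^{-1},\qquad E[(1+\|W\|^2)1\{z>x\}]\le C(\omega/x)^{k/2}. \tag{2}$$

Indeed, the diagonal entries of $W^{-1}$ are distributed as $n/\chi_k^2$, and the weight is at most $Ce^{n\operatorname{tr}W/4}$, which tilts the law of $W$ into that of $2W$.

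For a typical group and $0\le f\le1$, differentiating the density along the segment from $I$ to $\Omega$ and applying Hölder's inequality gives

$$|E_\Omega f-E_If|\le Cu\sup_{\|\Omega'-I\|\le1/2}(E_{\Omega'}f)^{3/4}. \tag{3}$$

If $\bar\Sigma=I$, then $h=\operatorname{av}H(\Omega_g)$, where

$$H(\Omega)=\operatorname{tr}(\Omega^m+m\Sigma)-(m+1)p\asymp u^2(1+\omega^m+\operatorname{tr}\Sigma).$$

Also $q(\Omega)-q(I)=-\langle\nabla q(I),\Sigma-I\rangle+O(H(\Omega))$. Hence, when $\bar\Sigma=I$,

$$\operatorname{av}\{u^2(1+\omega^m+\operatorname{tr}\Sigma)\}\le Ch,\qquad|\operatorname{av}\{q(\Omega)-q(I)\}|\le Ch. \tag{4}$$

The second bound remains true if any set of atypical groups is omitted from the sum.

**Lemma 1** (Pollard 1990, Sects. 4 and 7) *Let $|f_{g,\vartheta}(A_g)|\le F_g(A_g)$, and suppose that the sets $\{(f_{g,\vartheta}(A_g))_{g\le G}:\vartheta\}$ have pseudodimension at most $d$. For $r\ge1$,*

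$$\Big\|\sup_\vartheta|\operatorname{av}(f_{g,\vartheta}-Ef_{g,\vartheta})|\Big\|_r\le C_{d,r}G^{-1}\Big\|\Big(\sum_gF_g^2\Big)^{1/2}\Big\|_r.$$

We apply this term by term to semialgebraic families of bounded complexity, finite-dimensional linear families, and monotone transforms of these. All have bounded pseudodimension (Pollard 1990; Goldberg and Jerrum 1995).

Say that $\mathcal P$ is *controlled by* $F$ if, for every $A_0>0$, the coefficients of $\mathcal P(A_0^{-1/2}\Omega A_0^{-1/2},A_0^{1/2}AA_0^{1/2})$ and their first two derivatives at $A=I$ are bounded by $F(A_0)$.

**Lemma 2** *If a smooth $\mathcal P$ is controlled by $F$, then $|\mathcal U[\mathcal P]|\le CF$. If $F$ is bounded, then $E\,\mathcal U[\mathcal P](A_g)=E\,\mathcal P(\Omega_g,A_g)$.*

*Proof* The operator $\mathcal U$ commutes with congruences, which gives the bound. For compactly supported coefficients, the identity is integration by parts. In general, multiply $\mathcal P$ by $\chi\{(\operatorname{tr}A+\operatorname{tr}A^{-1})/j\}$, where $\chi$ is a smooth cutoff. These products are controlled by $CF$ uniformly in $j$, and $|\mathcal P|\le CF(1+\operatorname{tr}W)^2$. Dominated convergence applies as $j\to\infty$. □

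Let $R^\circ=\min_\alpha R(\alpha,(1-\alpha)\bar\Sigma)$. Let $R^\dagger=\min(R^{\rm aff},R^{\rm JS})$ if $m=1$, and $R^\dagger=R^{\rm aff}$ if $m=2$.

**Lemma 3**

(a) $c\min(h,1)^2\le R^\circ\le\min(R^*,h)$.

(b) *If $\bar\Sigma=I$ and $h$ is small enough, some $\theta'=(a,B)$ with $0\le a\le1$ and $I/2\le B\le2I$ satisfies $R(\theta')\le R^\circ-ch^2$.*

(c) *For each $h_1>0$ there is $\Delta>0$, independent of $G$, such that $h\ge h_1$ implies $R^\dagger\le R^\circ-\Delta$.*

*Proof* Take $\bar\Sigma=I$, $\beta=1-\alpha$ and $\delta_g=\alpha A_g+\beta I$. By convexity and monotonicity of the gradient,

$$EL(\widehat\Sigma_g(\alpha),\Sigma_g)-EL(\delta_g,\Sigma_g)\ge\frac\beta GE\langle\nabla L(\delta_g)-\nabla L(E\delta_g),A_g-\Sigma_g\rangle\ge0.$$

Thus $R^\circ\le R^*\le R^{\rm sam}$. Taking $\alpha=0$ gives $R^\circ\le h$.

Now let $\alpha$ attain $R^\circ$. The first diagonal entry of $\Omega_g^{1/2}\delta_g\Omega_g^{1/2}$ is a constant plus $\alpha\chi_n^2/n$, so $R^\circ\ge c\alpha^2$. Put $Y_j=\operatorname{av}E\operatorname{tr}\{(\Omega_g\delta_g)^j\}$.

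For $m=1$, we have $Y_1=p+\beta h$. Multiplying the rule by $p/Y_1$ lowers its risk by

$$\beta h-p\log(1+\beta h/p)\ge c\min(1,\beta h)^2.$$

For $m=2$, we have $Y_1\ge p$, $Y_2\le2R^\circ+2p$, and

$$Y_2-Y_1=R^\circ+\beta(\operatorname{av}\omega-p)\ge\alpha^2p(p+1)/n+\beta^2h/2.$$

Multiplying by $Y_1/Y_2$ lowers the risk by $(Y_2-Y_1)^2/Y_2\ge c\min(1,h)^2$.

These gains cannot exceed $R^\circ$, which proves (a). For small $h$ we have $\alpha\le C\sqrt h$, and the multiplier is $1-O(h)$. This proves (b).

The gains also prove (c), unless $m=1$ and $\beta h$ is small. In that case $y=\beta\operatorname{av}\omega\le\beta h(1+p/h_1)$ is small. By (2) and Jensen's inequality,

$$R^\circ\ge R^{\rm sam}-pE\log(1+y\operatorname{tr}W^{-1}).$$

For small $y$, this exceeds $(R^{\rm sam}+R^{\rm JS})/2$. □

**Lemma 4** *There are $\eta_\epsilon\to0$ as $\epsilon\to0$ such that $R(\delta^{\rm gl})\le R^\dagger+\eta_\epsilon+C_\epsilon G^{-1/2}$. Also $\|\bar L(\delta^{\rm gl})\|_2\le C_\epsilon$.*

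*Proof* We have $\epsilon A\le\delta_\theta^\epsilon\le(2+1/\epsilon)A$. The family is closed under congruences, and its first two derivatives at $A=I$ are bounded by $C_\epsilon$ uniformly in $\theta$. By Lemma 2, the risk estimates are unbiased and bounded. The losses have envelope $C_\epsilon(1+\|W\|^2+|\log\det W|)$.

By Lemma 1, both the risk estimate and the loss are uniformly within $C_\epsilon G^{-1/2}$ of the risk in $L^2$. The loss of the triangular estimator is likewise within $CG^{-1/2}$ of $R^{\rm JS}$.

It remains to compare $\delta^\epsilon_\theta$ with $\delta=aA+B$. In a single group, take coordinates with $\Sigma=I$, and put $y=\epsilon\operatorname{tr}B\operatorname{tr}W^{-1}$. Then

$$aW+B/(1+y)\le\delta^\epsilon_\theta\le\delta+\epsilon W.$$

The increase in risk is therefore at most

$$C(1+\operatorname{tr}B)^m\{\epsilon+E\log(1+\epsilon\operatorname{tr}W^{-1})\}.$$

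Finally, $(1+\operatorname{tr}B)^m\le C\{1+EL(\delta,I)\}$ and $R^{\rm aff}\le R^{\rm sam}$. □

### 4.1 Risk of the local estimator

Put $v(D)=EV(D)$ and $v_*=\min_Dv(D)$. The Wishart integral gives

$$E\kappa(A)=\prod_iy_i^{n/2}\{(n+2)/(ny_i+2)\}^{n/2+1},$$

where the $y_i$ are the eigenvalues of $\Omega$. Each factor has a unique nondegenerate maximum of one at $y_i=1$, and vanishes at zero and infinity. Thus

$$v(D)\asymp\operatorname{av}\min(1,\|D^{1/2}\Omega_gD^{1/2}-I\|^2),\qquad v_*\le v(\bar\Sigma)\le Ch. \tag{5}$$

In this subsection we assume $v_*\le3\gamma$. The definition of $\delta^{\rm lo}$ is equivariant under congruences, and we use coordinates in which $v(I)$ is below a small constant. We take $\gamma$ small given $M$, and then $G$ large.

Let $\mathcal D=\{I/2\le D\le2I\}$. Let $\mathcal G$ be the event that each of the following is uniformly within $G^{-1/4}$ of its mean:

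- $V(D)$ and $\operatorname{av}\phi_{s,D}(A_g)$, for all $D$ and $s$;
- $\operatorname{av}\mathcal U[q\phi_{T,D}](A_g)$, for $D\in\mathcal D$ and monomials $q$;
- the coefficients of the quadratic form $\operatorname{av}[1\{\operatorname{tr}A_g\le1\}\|a'A_g+B'\|^2]$ in $(a',B')$.

For $D\in\mathcal D$, the function $q\phi_{s,D}$ is controlled by $F_s=C\min(1+z,s)^m$. Lemma 1 therefore gives $P(\mathcal G^c)\le C_{M,r}G^{-r}$ for every $r$. We write $E_{\mathcal G}X=E(X1_{\mathcal G})$.

Let $\xi_s$ be the largest deviation from the mean among $V(D)$, $D>0$, and $\operatorname{av}\mathcal U[q\phi_{j,D}](A_g)$, where $D\in\mathcal D$, $j\in\{1,s\}$ and $q$ is a monomial. Finally, put

$$\tau_s=\operatorname{av}[\min(\omega_g,s)^m1\{\omega_g>8p\}].$$

**Lemma 5**

(a) *On $\mathcal G$, we have $\widehat D\in\mathcal D$ and $|\hat\mu_T[q]-q(\widehat D^{-1})|\le C_M\sqrt\gamma$. Moreover, $Q$ is $c$-strongly convex on $\Theta$.*

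(b) *On $\mathcal G$, we have $t_s\ge K\max(\sigma_s,c\tau_s-C\xi_s)$ for all $s\ge M$.*

(c) *For all $g$ and $s\ge1$, $E(\xi_s^4\mid A_g)\le C\sigma_s^4(1+\tau_s)^2$.*

*Proof* On $\mathcal G$, $v(\widehat D)\le4\gamma$. By (5), some $\Sigma_g$ is close to both $I$ and $\widehat D$, so $\|\widehat D-I\|^2\le C\{v(I)+\gamma\}$ and $\widehat D\in\mathcal D$.

For fixed $D\in\mathcal D$, put $w_s(\Omega)=E_\Omega\phi_{s,D}(A)$ and $\mu_s[q]=\operatorname{av}(qw_s)/\operatorname{av}w_s$. By (2), $w_s\asymp(1+\omega/s)^{-m}$. Hence $\operatorname{av}w_s\ge c$ and $|\mu_s[q]|\le C(1+\tau_s)$. Setting $D=\widehat D$, we obtain on $\mathcal G$

$$|\hat\mu_s[q]-\mu_s[q]|\le C\xi_s+CG^{-1/4}\tau_s. \tag{6}$$

Since $E(1-\phi_{s,D})\le C(\omega/s)^{1/3}$, inequality (3) for typical groups and the triangle inequality for the others give

$$|w_s(\Omega)-w_s(I)|\le Cu\min[1,\{(1+\omega)/s\}^{1/4}].$$

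Put $\tilde q=q-q(I)$ and let $N\ge2p$. On $\{\omega\le N\}$ we have $|\tilde q|\le CN^mu$. By the Cauchy–Schwarz inequality,

$$\mu_s[\tilde q]=\operatorname{av}(\tilde q1_{\omega\le N})+\frac{\operatorname{av}(\tilde qw_s1_{\omega>N})}{\operatorname{av}w_s}+\mathrm{rem}, \tag{7}$$

where

$$|\mathrm{rem}|^2\le CN^{2m}\operatorname{av}(u^2)\operatorname{av}\big(u^2\min[1,\{(1+\omega)/s\}^{1/2}]\big).$$

To finish (a), use temporarily coordinates with $\widehat D=I$. There $|\tilde q|w_T\le C_Mu$ and $\operatorname{av}u\le C\sqrt\gamma$, which gives the bound on $\hat\mu_T$. For $m=2$, strong convexity follows from this bound. For $m=1$, the Hessian dominates a constant multiple of the quadratic form in the definition of $\mathcal G$. The mean of that form is uniformly positive definite, because most groups are typical.

For (b), apply (7) in the same coordinates with $q=\omega^m$ and $N=4p$, at levels $s$ and $1$. The first terms cancel. Both remainders, and the second term at level $1$, are $O(v(\widehat D))$. Returning to the original coordinates changes $\omega$ by at most a factor of two, so

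$$\mu_s[\hat q]-\mu_1[\hat q]\ge c\tau_s-Cv(\widehat D).$$

Now use (6) and $|\hat v-v(\widehat D)|\le\xi_s$.

For (c), inequality (2) gives $EF_s^2\le Cs^{2m-b}\min(1+\omega,s)^m$. Hence

$$G^{-2}\sum_gEF_s(A_g)^2\le Cx_s^2(1+\tau_s),\qquad F_s/G\le Cx_s^2.$$

Lemma 1 with $r=4$ gives the unconditional bound. Replacing $A_g$ by an independent copy changes $\xi_s$ by at most $Cx_s^2$, which gives the conditional bound. □

We record two further facts. First, on $\mathcal G$,

$$z_g/4<s_g\le2z_g, \tag{8}$$

so that, given $A_g$, there are only three possible values of $s_g$.

Second, put $\delta_g=\hat aA_g+\widehat B$. For $m=1$, we always have $\operatorname{av}\operatorname{tr}(A_g\delta_g^{-1})\le p$. This is the first-order condition when $\hat a<1$, and is immediate when $\hat a=1$. Also $\delta_g^{\rm lo}\ge\delta_g/2$ or $\delta^{\rm lo}_g\ge A_g/4$. Consequently, for either loss,

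$$L(\delta^{\rm lo}_g,\Sigma_g)\le C\lambda_g\omega_g^m+\Xi_g\ \text{ on }\mathcal G,\qquad E\operatorname{av}\Xi_g^2\le C. \tag{9}$$

Here $\Xi_g=C\{1+\|W_g\|^2+|\log\det W_g|+1_{m=1}\log(1+\operatorname{tr}(A_g\delta_g^{-1}))\}$.

**Lemma 6** *For fixed $K$ and $M$, uniformly over $v_*\le3\gamma$,*

$$E_{\mathcal G}\bar L(\delta^{\rm lo})\le C/K+CM^{-1/4}+o(1),$$

*where $o(1)$ is arbitrarily small if $\gamma$ is small and then $G$ is large.*

*Proof* Choose coordinates with $v(I)=v_*$. On $\mathcal G$, $\widehat D\to I$ and $\hat\mu_T[q]\to q(I)$.

For fixed small $a_1>0$, the gradient $\nabla Q(a_1,I)$ converges in probability on $\mathcal G$ to a quantity of size $O(a_1)$. For $m=1$ this uses (3) and the boundedness of its summands. Strong convexity then gives $\hat\theta\to(0,I)$ in probability on $\mathcal G$.

Groups with $u_g\le\gamma^{1/4}$ and $z_g<M/2$ have $\lambda_g=1$. They contribute $o(1)$, since (9) supplies uniform integrability. The other groups form an expected fraction at most $CM^{-1/2}+o(1)$. By (9) and the Cauchy–Schwarz inequality, they contribute at most

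$$CM^{-1/4}+o(1)+CE_{\mathcal G}\operatorname{av}(\lambda_g\omega_g^m1_{\omega_g>8p}).$$

On $\{s_g<M\}$ we have $\omega_g\le4M\operatorname{tr}W_g$, so this part of the last term is $O(C_M\gamma)$.

For $s\ge M$, split according to whether $C\xi_s\le c\tau_s/2$. Lemma 5(b, c) gives

$$E\{(1+t_s)^{-4}1_{\mathcal G}\mid A_g\}\le\min\Big\{1,\frac{C}{(1+K\tau_s)^4}+\frac{C(1+\tau_s)^2}{(K\tau_s)^4}\Big\}\le\frac C{(1+K\tau_s)^2}.$$

The function $\tau_s$ increases and $\tau_s/s^m$ decreases. By (2) and (8), each possible value $s$ of $s_g$ therefore has $\tau_s\ge\tau_{\omega_g}(1+4\operatorname{tr}W_g)^{-m}$. The remaining part is at most

$$C\operatorname{av}\frac{\omega_g^m1_{\omega_g>8p}}{(1+K\tau_{\omega_g})^2}\le C\int_0^\infty\frac{dx}{(1+Kx)^2}=\frac CK.$$

To obtain the integral, order the groups by increasing $\omega_g$. Then $\tau_{\omega_g}$ is at least the cumulative sum of $\omega_j^m1_{\omega_j>8p}/G$ through group $g$. □

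**Lemma 7** *There are $h_0,K_0>0$, depending only on $n$ and $p$, such that if $v_*\le3\gamma$, $h\le h_0$ and $K\ge K_0$, then*

$$E_{\mathcal G}\bar L(\delta^{\rm lo})\le R^\circ-ch^2+CK^2M^{-1/4}h^2+C_{K,M}\rho_G.$$

*Proof* Take $\bar\Sigma=I$, which is permitted by (5), and put $\tau=\operatorname{av}(\omega^m1_{\omega>M})$. By (4), $\tau\le Ch$ and $\tau_s\le Ch$. Call a term *negligible* if it is at most $CK^2M^{-1/4}h^2+C_{K,M}\rho_G$. In particular, $C_{K,M}h\rho_G^{1/2}$ is negligible.

*The affine fit.* Apply (7) with $N=M$ and $s=T$. By (4), its remainder is at most $CM^mT^{-1/4}h\le Ch/M$. Together with (6), this gives on $\mathcal G$

$$|\hat\mu_T[q]-\operatorname{av}q(\Omega_g)|\le C(\tau+h/M+\xi_T). \tag{10}$$

Up to a constant, $\bar L(\theta)-Q(\theta)$ is a polynomial in $\theta$. Its coefficients consist of errors of the form (10) and centred averages of variance $O(1/G)$. For $m=1$, the only such average is $\operatorname{av}\operatorname{tr}W_g-p$. For $m=2$, the variance bound uses $\operatorname{av}\omega^2\le C$.

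Let $\theta'$ be as in Lemma 3(b). It belongs to $\Theta$ on $\mathcal G$, so $Q(\hat\theta)\le Q(\theta')-c\|\hat\theta-\theta'\|^2$. Completing the square gives

$$E_{\mathcal G}\bar L(\hat\theta)\le R^\circ-ch^2+C\tau^2+\text{negligible}. \tag{11}$$

Next, (4) gives $\operatorname{Var}(\operatorname{av}\operatorname{tr}A_g)\le C(G^{-1}+h^2)$. With (4) and (10), this bounds $\nabla Q(0,I)$. Strong convexity yields

$$(E_{\mathcal G}\|\widehat B-I\|^2)^{1/2}\le Ch+C_MG^{-1/2}. \tag{12}$$

Finally, (7) with $N=2p$ gives $|\mu_s[q]-q(I)|\le Ch$ for every $s$. Hence, on $\mathcal G$,

$$t_s\le CK(h+\xi_s+\sigma_s). \tag{13}$$

*The effect of the correction.* Put $X=\Omega_g^{1/2}\delta_g\Omega_g^{1/2}$, $Y_g=\operatorname{tr}X^m$ and $y=1-\lambda_g$. For $m=1$, the correction changes the loss by at most

$$-y(Y_g-p)+y^2\operatorname{tr}W_g+p(\lambda_g-1-\log\lambda_g).$$

For $m=2$, the change is at most

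$$-(2y-y^2)(Y_g-\operatorname{tr}X)+y^2(\operatorname{tr}X+2\|X\|\|W_g\|+\|W_g\|^2).$$

Here $Y_g-\operatorname{tr}X\ge(Y_g-p)/2$, and the last bracket is at most $Y_g/4+C(1+\|W_g\|^2)$. In both cases,

$$L(\delta_g^{\rm lo},\Sigma_g)-L(\delta_g,\Sigma_g)\le-r_g(Y_g-p)+C(1+\|W_g\|^2)\ell_g. \tag{14}$$

In this bound $\ell_g=\log(1+t_{s_g}^2)$ and $r_g=\psi(t_{s_g})$, for a fixed function $\psi(t)\asymp\min(1,t)$. Note that $r_g^2\le C\ell_g$.

By (8), (13), Lemma 5(c) and Jensen's inequality,

$$\begin{aligned}E(\ell_g1_{\mathcal G}\mid A_g)&\le CK^2\{h^2+\log(1+\sigma_{z_g}^2)\}1_{z_g\ge M/2},\\ E(r_g1_{\mathcal G}\mid A_g)&\le CK\{h+\min(1,\sigma_{z_g})\}1_{z_g\ge M/2}.\end{aligned} \tag{15}$$

Put $s_*=G^{1/(2m-b)}$, so that $x_s=(s/s_*)^{m-b/2}$. Then $s_*^{-b}\le\rho_G$ and

$$\min(1,\sigma_s)+\log(1+\sigma_s^2)\le C(s/s_*)^{b/2}. \tag{16}$$

Splitting geometric sums at $s_*$ also gives

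$$\sum_{s\ge1}s^{-k/2}\log(1+\sigma_s^2)\le C\rho_G,\qquad G^{-1/2}\sum_{s\ge1}s^{-k/4}\min(1,\sigma_s)\le C\rho_G. \tag{17}$$

Indeed, the part of the first sum with $s\le s_*$ is at most $CG^{-1}\sum_{s\le s_*}s^{2m-b-k/2}$. The exponent is positive, zero or negative according as $k<2m$, $k=2m$ or $k>2m$. In the second sum the exponent is halved.

*Typical groups.* By (2), (15) and (17),

$$E_{\mathcal G}\operatorname{av}\{1_{\rm typ}(1+\|W_g\|^2)\ell_g\}\le CK^2(M^{-1/2}h^2+\rho_G). \tag{18}$$

Since $\delta_g\ge\widehat B$, we have $Y_g-p\ge y_g-C\|\widehat B-I\|$, where $y_g=\operatorname{tr}\Omega_g^m-p$. The contribution of $\|\widehat B-I\|$ to (14) is negligible, by (12), (18) and the Cauchy–Schwarz inequality.

The contribution of $y_g$ is at most $\sum_{s\ge M}\psi(t_s)Z_s$, where

$$Z_s=\sup_{D\in\mathcal D}\big|\operatorname{av}[1_{\rm typ}\,y_g1\{s\le\operatorname{tr}(DA_g^{-1})<2s\}]\big|.$$

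By (4), $|\operatorname{av}(1_{\rm typ}y_g)|\le Ch$, and $|y_g|\le Cu_g$ for typical groups. Thus (2) and (3) bound the mean of the average inside $Z_s$ by $Chs^{-3k/8}$. Lemma 1 then gives

$$\|Z_s\|_2\le C(hs^{-3k/8}+G^{-1/2}s^{-k/4}).$$

Also $\|\psi(t_s)1_{\mathcal G}\|_2\le CK\{h+\min(1,\sigma_s)\}$. Using (16), (17) and $b/2<3k/8$, the expected sum is at most $CK(M^{-3/8}h^2+h\rho_G^{1/2}+\rho_G)$. This is negligible.

*Atypical groups.* On $\mathcal G$ we have $Y_g\ge c\omega_g^m$. By (4), $\operatorname{av}\{1_{\rm atyp}(1+\omega)\}\le Ch$. Hence (2), (15) and (16) give

$$E_{\mathcal G}\operatorname{av}[1_{\rm atyp}\{r_g+(1+\|W_g\|^2)\ell_g\}]\le CK^2h(M^{-1/2}h+\rho_G^{1/2}),$$

which is negligible. What remains of (14) is a gain of at least $cE_{\mathcal G}\operatorname{av}(r_g\omega_g^m1_{\omega_g>M})$.

Fix $g$ with $\omega_g>M$. The event $\operatorname{tr}W_g\le1/4$ has a fixed positive probability, and on $\mathcal G$ it implies $s_g\ge\omega_g$. Consider one of the three possible values $s$ of $s_g$, and let $C_1$ be a large constant.

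If $\tau_s\le C_1\sigma_s$, then $t_s\ge K\tau_s/C_1$. Otherwise, Lemma 5(b, c) shows that $t_s\ge cK\tau_s$ on $\mathcal G$, outside an event of conditional probability at most $1/6$ given $A_g$. Since $P(\mathcal G^c)\to0$, it follows that $E_{\mathcal G}r_g\ge c\min(1,K\tau_{\omega_g})$.

Ordering the groups as in Lemma 6, the gain is at least

$$c\int_0^\tau\min(1,Kx)\,dx\ge\frac c2\min(\tau,K\tau^2).$$

Neither this $c$ nor the coefficient of $\tau^2$ in (11) depends on $K$ or $M$. As $\tau\le Ch_0$, the gain cancels that term when $h_0$ is small and $K_0$ is large. □

### 4.2 Proof of Theorem 1

Fix $h_0$ as in Lemma 7. Choose $K$, then $M$, then $\gamma$, so that two conditions hold for large $G$. The third term in Lemma 7 is at most half the gain $ch^2$. The bound in Lemma 6 is at most $R^\circ/2$ whenever $h\ge h_0$, which is possible by Lemma 3(a). Then

$$E_{\mathcal G}\bar L(\delta^{\rm lo})\le R^\circ-c\min(h,1)^2+C\rho_G\qquad\text{if }v_*\le3\gamma. \tag{19}$$

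If $v_*\ge\gamma/2$, then $h\ge c\gamma$ by (5). By Lemmas 3(c) and 4, we can choose $\epsilon$ and $\Delta>0$ so that, for large $G$,

$$R(\delta^{\rm gl})\le R^\circ-\Delta\qquad\text{if }v_*\ge\gamma/2. \tag{20}$$

When $v_*>3\gamma$, define $\mathcal G$ using only the condition on $V(D)$. In every case, $|\hat v-v_*|\le G^{-1/4}$ on $\mathcal G$. Thus, on $\mathcal G$, the estimator equals $\delta^{\rm lo}$ if $v_*<\gamma/2$, and equals $\delta^{\rm gl}$ if $v_*>3\gamma$.

In the intermediate range, the bounds (19) and (20) are both at most $R^\circ-\Delta'$ for a constant $\Delta'>0$ and large $G$. Moreover, $|\zeta(\hat v)-\zeta(v_*)|\le G^{-1/4}/\gamma$. Since the loss is convex and nonnegative,

$$E_{\mathcal G}\bar L(\widetilde\Sigma)\le(1+2G^{-1/4}/\gamma)(R^\circ-\Delta')\le R^\circ-\Delta'/2.$$

It remains to treat $\mathcal G^c$. We always have $\widehat B\le4\operatorname{tr}(\widehat DA_g^{-1})A_g$, and $\lambda_g\le G/s_g$ when $s_g\ge M$. Hence $\delta^{\rm lo}_g\le C_MGA_g$. The bound on the log-determinant used in (9) holds everywhere, so $\|\bar L(\delta^{\rm lo})\|_2\le C_MG^2$. With Lemma 4, the event $\mathcal G^c$ contributes $O(1/G)$ to the risk. Therefore

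$$R(\widetilde\Sigma)\le R^\circ-c\min(h,1)^2+C\rho_G.$$

Part (a) follows from $R^\circ\le R^*$. Part (b) follows from $R^\circ\le\min(h,R^{\rm sam})$, on separating the cases $h\le R^{\rm sam}/2$ and $h>R^{\rm sam}/2$.

For the last assertion, also choose the constants so that the bound in Lemma 6 and the excess over $R^\dagger$ in Lemma 4 are at most $\eta/2$. The same combination argument then applies. □

### 4.3 Proof of Theorem 2

The upper bounds follow from Theorem 1 and, for $n<p$ and $m=2$, from $R^{\rm sam}=p(p+1)/n$. For the lower bounds, suppose that $\delta$ has regret at most $\varrho\ge0$ everywhere.

*Equal covariance matrices.* If every $\Sigma_g$ equals $\Psi$, the pooled estimator has constant risk

$$R^{\rm pool}=\frac{mp(p+1)}{2nG}+O(G^{-2}).$$

Give $\Psi^{-1}$ the prior $W_p(I,p)$, and put $N=nG+p$. The posterior is Wishart with $N$ degrees of freedom. The Bayes risk is $-E\log\det\{W_p(I,N)/N\}$ for $m=1$, and $p(p+1)/(N+p+1)$ for $m=2$. Both equal $R^{\rm pool}-O(G^{-2})$.

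Hence, at some $\Psi$, the rule $(\delta_g+\bar A)/2$ has average risk at least $R^{\rm pool}-CG^{-2}$. Change coordinates so that $\Psi=I$, and write $E_0$ for expectation at this point. Put

$$\Delta_g=\min(1,\|\delta_g-\bar A\|),\qquad\mathcal E=\{\|\bar A-I\|\le1/2\}.$$

On $\mathcal E$, the loss at the midpoint is at least $c\Delta_g^2$ below the average of the two losses. Since $R(\delta)\le R^{\rm pool}+\varrho$ and $\mathcal E^c$ has probability $O(G^{-2})$, the function $d(A)=\{\operatorname{av}E_0(\Delta_g^2\mid A_g=A)\}^{1/2}$ satisfies

$$0\le d\le1,\qquad E_0d^2\le C(\varrho+G^{-2}). \tag{21}$$

*Contaminated alternatives.* Let $s_0\le s\le G$, where $s_0$ is a large constant. Let $G^{-1/2}\le\tau\le1$ and $\pi=\tau/s^m$. Independently for each group, take $\Omega_g=I$ with probability $1-\pi$. Otherwise take $\Omega_g=I+see^T$, with $e$ uniform on the unit sphere. A contaminated group has likelihood ratio

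$$\Lambda_s(A)=E_e\{(1+s)^{n/2}\exp(-ns\,e^TAe/2)\}.$$

Under this prior, $P(\mathcal E^c)=O(G^{-r})$ for every $r$. The losses of $\bar A$ have second moments polynomial in $G$. For the log-determinant, this follows by retaining only $p$ groups and using $\Lambda_s\le(1+s)^{n/2}$.

Let $f(\alpha)$ be the prior average of $R(\widehat\Sigma(\alpha))$. For $m=1$,

$$f'(0)=-Eh=-(1-1/G)\frac{\pi s^2}{1+s}(1-\pi/p)\le-c\tau.$$

For $m=2$, expanding the quadratic gives

$$f'(0)\le-2E\operatorname{av}\operatorname{tr}\{(\bar\Sigma\Omega_g-I)^2\}+C/G\le-c\tau,$$

because a contaminated group contributes at least $s^2/4$ when $\bar\Sigma\ge3I/4$.

Also $f''\le C$ on $[0,1/2]$. For $m=2$ this follows from $\pi s^2\le1$. For $m=1$, use $\widehat\Sigma_g(\alpha)\ge\bar A/2$, together with $A_g\le G\bar A$ on $\mathcal E^c$. Taking $\alpha$ to be a small multiple of $\tau$ shows that the oracle improves on $\bar A$ by at least $c\tau^2$ on average. So $\delta$ improves on $\bar A$ by at least $c\tau^2-\varrho$.

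We now bound this improvement from above. On uncontaminated groups, it is at most $EL(\bar A,I)\le C(G^{-1}+\pi^2)$. On a contaminated group and on $\mathcal E$, it is at most $Cs^m\Delta_g$, by convexity and nonnegativity of the loss. Since $\pi\le\tau/s_0$, we obtain

$$c\tau^2-\varrho-C/G\le C\tau\operatorname{av}E(\Delta_g\mid g\text{ contaminated}).$$

Conditioning on $A_g$ and applying the Cauchy–Schwarz inequality to the other groups bounds the last average by $\exp(G\pi^2E_0\Lambda_s^2/2)\,E_0(d\Lambda_s)$. Hence, for a constant $C_2\ge1$,

$$\tau^2\ge C_2(\varrho+1/G)\ \text{ and }\ G\pi^2E_0\Lambda_s^2\le J\quad\Longrightarrow\quad E_0(d\Lambda_s)\ge ce^{-J/2}\tau. \tag{22}$$

*The case $n\ge p$.* For $1\le s\le s'$, let $\vartheta$ be the angle between two independent uniform unit vectors. Gaussian integration gives

$$\begin{aligned}E_0(\Lambda_s\Lambda_{s'})&=E\Big\{1-\frac{ss'\cos^2\vartheta}{(1+s)(1+s')}\Big\}^{-n/2}\\&\le C\int_0^{2}(\vartheta^2+1/s)^{-n/2}\vartheta^{p-2}\,d\vartheta\le Cs^{k/2}.\end{aligned} \tag{23}$$

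If $k>2m$, we may assume $\varrho\le1/G$. Take $s=s_0$ and $\tau^2=2C_2/G$. Then (22) and (23) give $E_0d^2\ge c/G$.

If $k<2m$, we may assume that $\varrho$ is below a small constant. Take $\tau=1$ and $s=G^{2/(4m-k)}$. Then $G\pi^2s^{k/2}=1$, and $E_0d^2\ge cs^{-k/2}=c\rho_G$.

If $k=2m$, we may assume $\varrho\le G^{-3/4}$. Take $\tau=s^{m/2}G^{-1/2}$ for each of the $j\asymp\log G$ powers of two $s$ for which $G^{-1/4}\le\tau\le1$. Summing (22) over these values gives

$$E_0\Big(d\sum_ss^{-m/2}\Lambda_s\Big)\ge cjG^{-1/2}.$$

By (23), $E_0(\sum_ss^{-m/2}\Lambda_s)^2\le Cj$. Therefore $E_0d^2\ge cj/G$.

In all three cases, (21) gives $\varrho\ge c\rho_G$.

*The case $n<p$.* Write $nA=X^TX$, where $X$ is an $n\times p$ standard normal matrix under $E_0$. Represent $e$ as $x/\|x\|$ with $x\sim N_p(0,I)$. Restricting to $\|x\|\le1$ gives, for $s\ge1$,

$$\Lambda_s\le C(1+s)^{n/2}\det(I+sX^TX)^{-1/2}\le C\det(XX^T)^{-1/2}=:\Lambda^*.$$

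The determinant of $XX^T$ is a product of independent chi-squared variables, each with at least two degrees of freedom. Hence $E_0\Lambda^*<\infty$.

For $m=2$, suppose that $\varrho$ is below a small constant, and take $\tau=1$ and $s=G$. The first expression in (23) increases with $n$, so $E_0\Lambda_s^2\le Cs^{1/2}$. Thus (22) gives $E_0(d\Lambda^*)\ge c$. As $0\le d\le1$ and $\Lambda^*$ is a fixed integrable function, $E_0d^2\ge c'$. By (21), $\varrho\ge c''$.

For $m=1$, fix $G>p$ and suppose that $\varrho<\infty$. Then $\delta_1>0$ almost surely. Choose $y>0$ such that

$$E_0[\Lambda^*(A_1)1\{\lambda_{\min}(\delta_1)<y\}]\le1/2.$$

Take $\Omega_1=I+see^T$ and all other $\Omega_g=I$. The choice $1-\alpha=1/s$ shows that $R^*\le C_G\log s$ for large $s$. On the other hand, $L_1(\delta_1,\Sigma_1)\ge\frac12\operatorname{tr}(\Omega_1\delta_1)-C$. The average of $R(\delta)$ over $e$ is therefore at least $(sy/4-C)/G$. Letting $s\to\infty$ contradicts $\varrho<\infty$. □

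### 4.4 Proof of Theorem 3

For fixed $\tau>0$, let $\Omega_1=(\tau G)^{1/m}I$ and let all other $\Omega_g=I$. For each $\alpha\in[0,1]$, the loss of $\widehat\Sigma(\alpha)$ converges in probability and in mean to

$$f_\tau(\alpha)=EL(\alpha W+(1-\alpha)I,I)+p\tau(1-\alpha)^m.$$

The losses are convex in $\alpha$ and the limit is continuous on $[0,1]$, so the convergence in probability is uniform in $\alpha$. Since the losses are nonnegative,

$$R(\widehat\Sigma(\hat\alpha))-R^*\ge E\{f_\tau(\hat\alpha)-\min f_\tau\}-o(1),$$

uniformly over all choices of $\hat\alpha$.

The first term of $f_\tau$ is strictly convex and has derivative zero at $\alpha=0$. The minimizer of $f_\tau$ is therefore positive, and tends to zero as $\tau\to0$. Choose $\tau_1$ and $\tau_2$ with different minimizers. Then

$$\sum_{i=1}^2\{f_{\tau_i}(\alpha)-\min f_{\tau_i}\}\ge c\qquad\text{for all }\alpha\in[0,1].$$

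The two laws of the data differ only by a fixed scale factor in the first group. Their total variation distance is thus a constant $d_0<1$, independent of $G$. The sum of the two regrets is at least $c(1-d_0)-o(1)$, which proves the theorem. □
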